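\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Lst}{\mathcal{L}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\dham}{d_{\mathrm{ham}}}
\newcommand{\Apriv}{\A_{\mathrm{priv}}}
\newcommand{\Arob}{\A_{\mathrm{rob}}}
\newcommand{\accp}{\alpha_{\mathrm{priv}}}
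\newcommand{\accl}{\alpha_{\mathrm{list}}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\cov}{cov}

\title{From List-Robustness to Privacy and Back, in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Asi, Ullman, and Zakynthinou (ICML 2023) and Hopkins, Kamath, Majid, and Narayanan (STOC 2023) showed that an estimator of a bounded $d$-dimensional parameter can be made $\eps$-differentially private if it tolerates roughly $d/\eps$ corrupted samples. Privacy only implies tolerance to about $1/\eps$ corruptions, so the two directions match only in constant dimension. We give a black-box transformation that is optimal for every task up to a factor of $2^{O(\sqrt{\log d})}$, in place of $d$. Its input is a robust estimator that may answer with a list, whose length grows exponentially with the number of corruptions. The earlier theorems are special cases up to constants, and every private estimator yields such lists with no dependence on the dimension. It follows that packing lower bounds for pure differential privacy are tight, up to subpolynomial factors in the privacy parameter and the error, for every function and every metric loss. We show that a logarithmic factor is unavoidable here. As an application, we determine the private minimax rate of Gaussian mean estimation in an arbitrary norm up to subpolynomial factors.
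\end{abstract}

\section{Introduction}

\emph{Differential privacy (DP)}~\cite{DMNS06} and \emph{robustness}~\cite{Hub64} are two ways of limiting the influence of a few samples on an estimator. An algorithm is $\eps$-DP if replacing one of its $n$ samples changes the probability of any outcome by a factor of at most $e^\eps$. It is $\tau$-robust if, on a typical dataset, it stays accurate after an adversary rewrites $\tau n$ samples.

Dwork and Lei~\cite{DL09} first connected the two notions, and Asi, Ullman, and Zakynthinou~\cite{AUZ23} made the connection tight in low dimensions. Their main theorem takes a $\tau$-robust estimator with error $\alpha$, failure probability $\beta$, and values in a $d$-dimensional ball of radius $R$. It returns an $\eps$-DP estimator with error $4\alpha$ and failure probability $2\beta$, provided that
\begin{equation}\label{eq:auz}
\tau\ \ge\ \frac{2\left(d\log(R/\alpha+1)+\log(1/\beta)\right)}{n\eps}.
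\end{equation}
Hopkins, Kamath, Majid, and Narayanan~\cite{HKMN23} found the same transformation independently. In the other direction, privacy gives robustness only for $\tau\approx 1/n\eps$, which leaves a gap of a factor $d$.

This factor cannot simply be deleted from~\eqref{eq:auz}, since Gaussian mean estimation in the Euclidean norm requires it. For other tasks it is wasteful: the same problem in the $\ell_\infty$ norm is an example~\cite{HKMN23}. The number of corruptions that an estimator tolerates therefore does not determine the cost of privacy. Asi et al.\ ask under what conditions a black-box transformation is optimal in high dimensions.

In this paper we show that the missing information is \emph{how many answers remain possible} once there are too many corruptions for a single answer. We give a black-box transformation that uses this information and is optimal up to $d^{o(1)}$ factors for every task.

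\subsection{Our Contributions}

We observe a dataset $S\sim P^n$ over a domain $\Z$ and estimate a statistic $\mu(P)$ in a metric space $(\T,\dist)$. The main case is $\R^d$ with an arbitrary norm. As in~\cite{AUZ23}, an algorithm $\A$ is \emph{$(\eps,\beta,\alpha)$-private} for $P$ if it is $\eps$-DP and $\dist(\A(S),\mu(P))\le\alpha$ with probability at least $1-\beta$. It is \emph{$(\tau,\beta,\alpha)$-robust} for $P$ if, with probability at least $1-\beta$, we have $\dist(\A(S'),\mu(P))\le\alpha$ for all $S'$ at Hamming distance $\dham(S,S')\le\tau n$. We extend the second notion in the manner of list-decodable estimation~\cite{BBV08,CSV17}.

\begin{definition}[$(\tau,\eta,\beta,\alpha)$-list-robust estimator]\label{def:list}
Let $\tau\ge0$ and $\eta,\alpha>0$. A \emph{$(\tau,\eta)$-list estimator} $\Lst$ assigns to each dataset $S\in\Z^n$ and each $k\in\{0,\dots,n\}$ a set $\Lst_k(S)\subseteq\T$, with
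\[
|\Lst_k(S)|\le 1\quad\text{for }k\le\tau n,\qquad\qquad |\Lst_k(S)|\le e^{\eta k}\quad\text{for all }k.
\]
A pair $(S,t)\in\Z^n\times\T$ is \emph{$\alpha$-certified} if, for every $k$ and every $S'$ with $\dham(S,S')\le k$, the list $\Lst_k(S')$ has a point within distance $\alpha$ of $t$. We say that $\Lst$ is \emph{$(\tau,\eta,\beta,\alpha)$-list-robust} for $P$ if $(S,\mu(P))$ is $\alpha$-certified with probability at least $1-\beta$ over $S\sim P^n$.
\end{definition}

\paragraph{From list-robustness to privacy.}
Our main theorem converts any list-robust estimator into a private one. The number of corruptions that must be tolerated with a single answer is only logarithmic in the dimension.

\begin{theorem}[Informal, Theorem~\ref{thm:main}]\label{thm:informal}
Let $\Lst$ be $(\tau,\eta,\beta,\alpha)$-list-robust for a statistic in a $d$-dimensional normed space, and let $m\ge1$ be an integer. If
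\[
\tau\gtrsim\frac{\log(2d)+\log(1/\beta)}{n\eps}\qquad\text{and}\qquad \eps\gtrsim 4^m\eta,
\]
then there is an $(\eps,2\beta,O(md^{1/m}\alpha))$-private estimator. If $\tau\gtrsim(d+\log(1/\beta))/n\eps$ and $\eps\gtrsim\eta$, then there is one with error $3\alpha$. Here $\gtrsim$ hides absolute constants.
\end{theorem}

An ordinary robust estimator becomes list-robust if we let it list a net of its entire range whenever $k>\tau n$. For these lists, $\eps\gtrsim\eta$ is the $d\log(R/\alpha)$ term of~\eqref{eq:auz}, and we recover the main theorem of~\cite{AUZ23} up to constants. Theorem~\ref{thm:informal} goes further when shorter lists exist. With $m\approx\sqrt{\log d}$, it loses a factor of $\Gamma=2^{O(\sqrt{\log d})}$ in the privacy parameter and in the error.

The difficulty is that the lists of neighboring datasets need not share any point. Each entry stands for a ball of radius $\alpha$, which can contain $e^{\Theta(d)}$ points of a fixed net. An exponential mechanism on the net may thus favor a wrong entry by a factor of $e^{\Theta(d)}$, even if the list has only two entries. We replace rounding to a net by a \emph{randomized} rounding, which we improve in $m$ rounds. Each round uses a ball-growing argument to divide the exponent $\Theta(d)$ by $d^{1/m}$. It multiplies the privacy parameter by a constant, and it increases the error only additively.

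\paragraph{An equivalence in every dimension.}
The hypothesis of our theorem is necessary, because a packing argument turns any $\eps$-DP estimator into lists with $\eta=2\eps$. For a family $\mathcal P$ of distributions, let $\accp(\eps,\beta)$ be the infimum of the $\alpha$ for which a single algorithm is $(\eps,\beta,\alpha)$-private for all $P\in\mathcal P$. Define $\accl(\tau,\eta,\beta)$ in the same way for list-robust estimators.

\begin{theorem}[Informal, Corollary~\ref{cor:eqv}]
For every family $\mathcal P$, every $d$-dimensional statistic, and $\tau=\log(1/\beta)/n\eps$,
\[
\frac{\accp(64\Gamma\eps,\,2\beta)}{2\Gamma}\ \le\ \accl(\tau,2\eps,\beta)\ \le\ 2\,\accp(\eps,\,\beta^2/3),
\qquad\text{where }\Gamma=2^{O(\sqrt{\log d})}.
\]
In an arbitrary metric space, the same holds with $n\eps$ in place of $d$.
\end{theorem}

The same proof shows that covering numbers determine the worst-case error of releasing \emph{any} function under pure DP, up to these factors (Corollary~\ref{cor:packing}). For that statement the product of the two factors must be $\Omega(\log d)$ (Proposition~\ref{prop:log}). We do not know where between $\log d$ and $2^{O(\sqrt{\log d})}$ the truth lies.

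Asi et al.\ also show that, in constant dimension, the inverse-sensitivity mechanism is optimal when applied to \emph{some} robust estimator. We prove an existence statement of this kind in all dimensions, losing only absolute constants, by allowing that estimator to be randomized (Theorem~\ref{thm:universal}).

\paragraph{Application to mean estimation in arbitrary norms.}
For Gaussian mean estimation, we show that the cost of privacy in any norm is $\Lambda/n\eps$ up to subpolynomial factors, where $\Lambda$ is an explicit covering parameter of the norm (Corollary~\ref{cor:gauss}). The upper bound is a direct use of our transformation. Like the transformation of~\cite{AUZ23}, ours is not computationally efficient.

\subsection{Related Work}

\paragraph{General transformations between robust and private algorithms.}
The closest results are the main theorem of~\cite{AUZ23} and Lemma~2.1 of~\cite{HKMN23}. The latter uses the error of the robust estimator at every corruption level, but it still needs $\Omega(d/\eps)$ corruptions to be tolerated at the target accuracy. Its authors note that task-specific volume estimates can do better. Remark~\ref{rem:recover} derives both results from ours. This transformation continues to underlie new private estimators~\cite{CDMM26,KMMMU26}. Georgiev and Hopkins~\cite{GH22} study the robustness that privacy implies.

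\paragraph{Lists in private estimation.}
Afzali, Ashtiani, and Liaw obtain approximate DP density estimators from list decoders, assuming either a locally small cover of the class~\cite{AAL23} or lists that contain a common hypothesis exactly~\cite{AAL24}. Our lists only approximate the truth, and we make no assumption on the ambient metric space. Beimel, Nissim, and Stemmer~\cite{BNS13} characterize pure private PAC learning by random lists that do not depend on the data.

\paragraph{Tightness of packing bounds.}
Packing lower bounds go back to Hardt and Talwar~\cite{HT10}. For linear queries with Euclidean error, nearly matching mechanisms are given in~\cite{HT10,BDKT12,NTZ13}. Fitzsimons~\cite{Fit26} recently matched the worst-case bound for linear queries with $\ell_\infty$ error; see also~\cite{Zou26}. Asi and Duchi~\cite{AD20} prove optimality results for nonlinear functions with discrete or real values. To our knowledge, no comparable result was known for general functions in high dimensions.

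\paragraph{Techniques we build on.}
The last step of our algorithm samples from a distance-discounted envelope of a family of distributions. This is the mechanism of Fitzsimons~\cite{Fit26}, which builds on the extension argument of Borgs, Chayes, Smith, and Zadik~\cite{BCSZ18}. The summation over blocks of radii in Lemma~\ref{lem:sum} also appears in~\cite{Fit26}, where the family comes from multiplicative weights. Ghentiyala, Kamath, Kumar, and Manurangsi~\cite{GKKM26} run the exponential mechanism on roundings with few nearby cells, in order to answer linear queries with little randomness. Choosing a radius at which a ball grows slowly is a classical device~\cite{Awe85}. Our new step is Lemma~\ref{lem:refine}, which uses it to improve an arbitrary family by renormalizing pieces of that family's own envelope. Theorem~\ref{thm:universal} uses the exponential-clock coupling~\cite{AS19,LA21}; such correlated sampling was applied to private learning in~\cite{GKM21}.

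\subsection{Organization}
Section~\ref{sec:prelim} gives background. Section~\ref{sec:transf} proves the transformations in both directions, and Section~\ref{sec:impl} derives the equivalence and optimality results. Section~\ref{sec:app} treats Gaussian mean estimation, and Section~\ref{sec:future} lists open questions. Appendix~\ref{app} contains the proofs of the lower bounds.

\section{Preliminaries and Background}\label{sec:prelim}

\paragraph{Additional Notation}
We write $\ball(v,r)$ for the closed ball of radius $r$ around $v\in\T$. If $\T$ is a finite-dimensional normed space, then $d$ is its dimension, and otherwise $d=\infty$. Logarithms are natural unless marked, and
\[
\Gamma(D)=4^{\left\lceil\sqrt{\log_2\max\{D,2\}}\,\right\rceil}.
\]
Suprema of vectors, and inequalities between vectors, are coordinatewise. We take the data domain $\Z$ to be countable, which serves only to avoid measure-theoretic issues. In Section~\ref{sec:app} we discretize the data explicitly.

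We often use the standard volume bound: in a $d$-dimensional normed space, a subset of $\ball(v,r)$ whose pairwise distances exceed $a$ has at most $(1+2r/a)^d$ points. In particular, that many balls of radius $a$ cover $\ball(v,r)$.

\subsection{Differential Privacy}

\begin{definition}[Differential Privacy~\cite{DMNS06}]
A randomized algorithm $\A:\Z^n\to\T$ is \emph{$\eps$-DP} if $\Pr[\A(S)\in T]\le e^\eps\Pr[\A(S')\in T]$ for all measurable $T\subseteq\T$ and all $S,S'$ with $\dham(S,S')\le1$.
\end{definition}
Iterating the definition gives \emph{group privacy}: the same inequality holds with $e^{\eps k}$ when $\dham(S,S')\le k$.

\subsection{Inverse-Sensitivity and Envelope Mechanisms}

For a function $f$ on $\Z^n$ with countable range, let $\len_f(S;y)=\inf\{\dham(S,S'):f(S')=y\}$. The \emph{inverse-sensitivity mechanism}~\cite{AD20} with parameter $\eps$ outputs $y$ with probability proportional to $e^{-\eps\len_f(S;y)/2}$. It is an exponential mechanism~\cite{MT07}, and it is $\eps$-DP whenever these weights have a finite sum.

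The envelope mechanism replaces the values of $f$ by distributions. Let $\G$ be a nonempty index set in which each $p\in\G$ carries a dataset $S_p$. Let $w=(w_p)_{p\in\G}$ be a family of probability vectors on a finite set $Y$. For $\lambda>0$, the \emph{envelope} of $w$ at $S$ is the vector
\[
W^\lambda_S=\sup_{p\in\G}\ e^{-\lambda\dham(S,S_p)}\,w_p .
\]
On input $S$, the \emph{envelope mechanism} outputs $y\in Y$ with probability $W_S^{\eps/2}(y)/\|W^{\eps/2}_S\|_1$.

\begin{lemma}[\cite{BCSZ18,Fit26}]\label{lem:dp}
The envelope mechanism is $\eps$-DP for every family $w$.
\end{lemma}
\begin{proof}
The denominator is positive and finite. Changing one entry of $S$ changes every $\dham(S,S_p)$ by at most one. So the numerator and the denominator each change by a factor of at most $e^{\eps/2}$.
\end{proof}

\section{Transformations between List-Robust and Private Algorithms}\label{sec:transf}

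We prove our main result in Section~\ref{sec:rtp} and its converse in Section~\ref{sec:ptr}.

\subsection{List-Robust to Private}\label{sec:rtp}

The transformation has two integer parameters: the number of rounds $m$, and the factor $\ell$ by which each round reduces the dependence on the dimension.

\begin{theorem}[List-robust-to-private]\label{thm:main}
Let $\Lst$ be a $(\tau,\eta)$-list estimator and put $H=\min\{2d,\eta n\}$. Let $\alpha>0$ and $\beta\in(0,1)$, and let $m\ge0$ and $\ell\ge2$ be integers. Suppose that
\begin{equation}\label{eq:main}
\eps\ge 8\cdot4^m\eta\qquad\text{and}\qquad
\tau\ge\frac{4\left(H/\ell^m+2\log(10\ell)+\log(1/\beta)\right)}{n\eps}.
\end{equation}
Then Algorithm~\ref{alg:main} is $\eps$-DP, and for every $\alpha$-certified pair $(S,t)$ its output $y$ on $S$ satisfies
\[
\Pr\left[\dist(y,t)>(3+2m\ell)\alpha\right]\le\beta.
\]
In particular, if $\Lst$ is $(\tau,\eta,\beta,\alpha)$-list-robust for $P$, then the algorithm is $(\eps,2\beta,(3+2m\ell)\alpha)$-private for $P$.
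\end{theorem}

\begin{algorithm}[ht]
\caption{List-Robust-to-Private}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Dataset $S$, $(\tau,\eta)$-list estimator $\Lst$, parameters $\alpha,\eps,m,\ell$
\STATE Let $\G$ be the set of all $\alpha$-certified pairs $p=(S_p,t_p)$
\STATE For $p\in\G$, let $w^0_p$ be the point mass at $\pi(t_p)$, where $\pi$ is the rounding map of Lemma~\ref{lem:round}
\FOR{$j=0,\dots,m-1$}
\STATE Let $w^{j+1}$ be the refinement~\eqref{eq:refine} of $w^j$ with parameters $\lambda_j=4^{j-m-1}\eps$ and $\ell$
\ENDFOR
\STATE Return a sample from the envelope mechanism of $w^m$ on input $S$
\end{algorithmic}
\end{algorithm}

Only the last step looks at $S$, and no step uses any knowledge of $P$. If $\G$ is empty, the algorithm returns a fixed point and there is nothing to prove, so we assume that it is nonempty.

For real $k\ge0$ we set $\Lst_k=\Lst_{\min\{\lfloor k\rfloor,n\}}$. The size bounds and the certification property of Definition~\ref{def:list} then hold for real $k$ as well. For $v\in\Lst_k(S)$, define the \emph{cell}
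\[
Q(S,k,v)=\{p\in\G:\ \dham(S,S_p)\le k,\ \dist(t_p,v)\le\alpha\}.
\]
By the definition of a certified pair, for fixed $S$ and $k$ these cells cover all $p\in\G$ with $\dham(S,S_p)\le k$. There are at most $e^{\eta k}$ of them.

The proof has three lemmas. The first provides the initial rounding, and it is the only place where the dimension enters.

\begin{lemma}[Rounding]\label{lem:round}
Let $T=\{t_p:p\in\G\}$. There is a map $\pi:T\to\T$ with finite image $Y$ such that $\dist(t,\pi(t))\le\alpha$ for all $t\in T$, and $|\pi(T\cap\ball(v,\alpha))|\le e^H$ for all $v\in\T$.
\end{lemma}
\begin{proof}
Fix any dataset $S^0$. Every dataset is within distance $n$ of $S^0$, so every $t\in T$ is within $\alpha$ of a point of $\Lst_n(S^0)$. If $H=\eta n$, let $\pi(t)$ be such a point. Then $|Y|\le e^H$.

Otherwise $H=2d$. Take a maximal subset of $\T$ with pairwise distances exceeding $\alpha$, and let $\pi(t)$ be a point of this subset within $\alpha$ of $t$. Then $\pi(T\cap\ball(v,\alpha))\subseteq\ball(v,2\alpha)$, so it has at most $5^d\le e^{2d}$ points by the volume bound. The image is finite because the balls $\ball(v,\alpha)$ with $v\in\Lst_n(S^0)$ cover $T$.
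\end{proof}

We track a family $w=(w_p)_{p\in\G}$ of probability vectors on $Y$ through three numbers. Call it \emph{$(r,\lambda,h)$-good} if
\[
w_p\text{ is supported on }\ball(t_p,r)\text{ for all }p\in\G,\qquad\text{and}\qquad \|W^\lambda_S\|_1\le e^h\text{ for all }S\in\Z^n.
\]
The next lemma reduces the second condition to a bound on single cells.

\begin{lemma}[Summing over cells]\label{lem:sum}
Let $A,\sigma\ge0$, and suppose that $\big\|\sup_{p\in Q(S,k,v)}w_p\big\|_1\le Ae^{\sigma k}$ for every nonempty cell. If $\sigma+\eta\le\frac34\lambda$, then $\|W^\lambda_S\|_1\le10A$ for all $S$.
\end{lemma}
\begin{proof}
For integers $b\ge0$, put $k_b=(b+1)/\lambda$. A pair $p$ with $b\le\lambda\dham(S,S_p)<b+1$ is discounted by at least $e^{b}$, and it lies in one of the at most $e^{\eta k_b}$ cells $Q(S,k_b,v)$. Bounding the supremum over $b$ and $v$ by a sum gives
\[
\|W^\lambda_S\|_1\le\sum_{b\ge0}e^{-b}\,e^{\eta k_b}\,Ae^{\sigma k_b}
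\le A\sum_{b\ge0}e^{-b+\frac34(b+1)}
=\frac{e^{3/4}}{1-e^{-1/4}}\,A\le10A.\qedhere
\]
\end{proof}

The main step divides $h$ by $\ell$, at the price of a constant factor in $\lambda$ and an additive term in $r$.

\begin{lemma}[Refinement]\label{lem:refine}
Let $w$ be $(r,\lambda,h)$-good with $\lambda\ge\eta$, and let $\ell\ge2$ be an integer. Then the family $w'$ defined in~\eqref{eq:refine} is $\left(r+2\ell\alpha,\ 4\lambda,\ h/\ell+\log(10\ell)\right)$-good.
\end{lemma}
\begin{proof}
For $p\in\G$ and $u\in\{0,\dots,\ell\}$, restrict the envelope at $S_p$ to the pairs whose value is close to $t_p$:
\[
V_{p,u}=\sup_{q\in\G:\ \dist(t_p,t_q)\le2u\alpha}e^{-\lambda\dham(S_p,S_q)}\,w_q,
\qquad\qquad Z_{p,u}=\|V_{p,u}\|_1 .
\]
Taking $q=p$ shows that $V_{p,0}\ge w_p$, and clearly $V_{p,\ell}\le W^\lambda_{S_p}$. Hence
\[
1\le Z_{p,0}\le Z_{p,1}\le\dots\le Z_{p,\ell}\le e^h.
\]
The $\ell$ consecutive ratios have product at most $e^h$. So there is a smallest $u(p)\in\{0,\dots,\ell-1\}$ with
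\begin{equation}\label{eq:slow}
Z_{p,u(p)+1}\le e^{h/\ell}\,Z_{p,u(p)}.
\end{equation}
We define
\begin{equation}\label{eq:refine}
w'_p=V_{p,u(p)}\,/\,Z_{p,u(p)}.
\end{equation}
If $w'_p(y)>0$, then $w_q(y)>0$ for some $q$ with $\dist(t_p,t_q)\le2\ell\alpha$. Thus $w'_p$ is a probability vector supported on $\ball(t_p,r+2\ell\alpha)$.

To bound the envelope of $w'$, fix a cell $Q=Q(S,k,v)$ and a value $u$ for which $Q_u=\{p\in Q:u(p)=u\}$ is nonempty. Any $p,p'\in Q_u$ satisfy $\dist(t_p,t_{p'})\le2\alpha$ and $\dham(S_p,S_{p'})\le2k$. By the first inequality, every $q$ in the supremum defining $V_{p,u}$ also occurs in the supremum defining $V_{p',u+1}$. By the second, its two discounts differ by a factor of at most $e^{2\lambda k}$. Therefore
\[
V_{p,u}\le e^{2\lambda k}\,V_{p',u+1}\qquad\text{for all }p,p'\in Q_u.
\]
Let $z=\inf_{p\in Q_u}Z_{p,u}\ge1$. For each fixed $p'\in Q_u$, the last display and~\eqref{eq:slow} give
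\[
\Big\|\sup_{p\in Q_u}w'_p\Big\|_1\le\frac{e^{2\lambda k}Z_{p',u+1}}{z}\le e^{2\lambda k}\,e^{h/\ell}\,\frac{Z_{p',u}}{z}.
\]
Taking the infimum over $p'\in Q_u$ removes the last fraction. Summing over the $\ell$ values of $u$, we get
\[
\Big\|\sup_{p\in Q}w'_p\Big\|_1\le \ell e^{h/\ell}\,e^{2\lambda k}.
\]
Since $2\lambda+\eta\le\frac34\cdot4\lambda$, Lemma~\ref{lem:sum} applies to $w'$ with $A=\ell e^{h/\ell}$, $\sigma=2\lambda$, and $4\lambda$ in place of $\lambda$. It bounds the mass of the envelope by $10\ell e^{h/\ell}$, as claimed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The family $w^m$ does not depend on the input, so privacy follows from Lemma~\ref{lem:dp}. For utility, let $\lambda_j=4^{j-m-1}\eps$. By~\eqref{eq:main}, $\lambda_j\ge2\eta$ for all $j\ge0$. We claim that for $0\le j\le m$ the family $w^j$ is $(r_j,\lambda_j,h_j)$-good, where
\[
r_j=(1+2j\ell)\alpha,\qquad\qquad h_j=H/\ell^j+2\log(10\ell).
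\]
For $j=0$, Lemma~\ref{lem:round} gives the support condition. It also shows that the point masses in a cell occupy at most $e^H$ points. Lemma~\ref{lem:sum} with $A=e^H$ and $\sigma=0$ then bounds the mass of the envelope by $10e^H\le e^{h_0}$. The inductive step is Lemma~\ref{lem:refine}, because $h_j/\ell+\log(10\ell)\le h_{j+1}$ when $\ell\ge2$.

Now let $W$ denote the envelope of $w^m$, and recall that $\lambda_m=\eps/4$. Let $(S,t)$ be certified. This pair belongs to $\G$ and is not discounted at $S$, so $\|W^{\eps/2}_S\|_1\ge1$.

Call $y\in Y$ \emph{bad} if $\dist(y,t)>r_m+2\alpha=(3+2m\ell)\alpha$. Suppose that $p\in\G$ has $\dham(S,S_p)\le\tau n$. Then both $t$ and $t_p$ are within $\alpha$ of the only point of $\Lst_{\tau n}(S)$, so $w^m_p$ gives no mass to bad points. Thus only pairs with $\dham(S,S_p)>\tau n$ contribute to the envelope at a bad $y$, and
\[
W^{\eps/2}_S(y)\le e^{-\eps\tau n/4}\,W^{\eps/4}_S(y).
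\]
Summing over bad $y$, the probability of a bad output is at most $e^{h_m-\eps\tau n/4}$, which is at most $\beta$ by~\eqref{eq:main}. The last claim of the theorem follows by a union bound with the event that $(S,\mu(P))$ is not certified.
\end{proof}

Balancing $m$ against $\ell$ gives the form that we use in the rest of the paper. It needs no assumption on $\tau$.

\begin{corollary}\label{cor:balanced}
Let $\Lst$ be a $(\tau,\eta)$-list estimator, let $\alpha>0$, and let $\Gamma=\Gamma(D)$ for some finite $D\ge\min\{d,\eta n/2\}$. There is a $32\Gamma\eta$-DP algorithm $\A$ such that, for every $\alpha$-certified pair $(S,t)$,
\[
\Pr[\dist(\A(S),t)>2\Gamma\alpha]\le\min\{e^{-8},\,e^{-16\eta\tau n}\}.
\]
\end{corollary}
\begin{proof}
Since $e^{1/2}<2$, the lists with $k\le1/(2\eta)$ have at most one point. We may therefore increase $\tau$, if necessary, so that $\eta\tau n\ge1/2$. Write $\Gamma=4^m$ and take $\ell=2^m$. Then $m\ge1$ and $\ell^m\ge D\ge H/2$, so
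\[
H/\ell^m+2\log(10\ell)\le2+2\log10+2m\log2\le2\Gamma.
\]
For $\eps=32\Gamma\eta$ we have $\eps\tau n/4=8\Gamma\eta\tau n\ge2\Gamma+16\eta\tau n$. Hence~\eqref{eq:main} holds with $\beta=e^{-16\eta\tau n}\le e^{-8}$. Finally, $3+2m\ell\le3+4^m\le2\Gamma$.
\end{proof}

\begin{remark}[Earlier transformations]\label{rem:recover}
Let $\Arob$ be a deterministic $(\tau,\beta,\alpha)$-robust estimator with values in $\ball(0,R)\subseteq\R^d$, where $R\ge\alpha$. Put $\Lst_k(S)=\{\Arob(S)\}$ for $k\le\tau n$. For larger $k$, list the centers of a fixed cover of $\ball(0,R+\alpha)$ by at most $(3+2R/\alpha)^d$ balls of radius $\alpha$. This estimator is list-robust with $\eta=d\log(3+2R/\alpha)/\tau n$. Theorem~\ref{thm:main} with $m=0$ and $\ell=2$ gives error $3\alpha$ under condition~\eqref{eq:auz} with a larger constant.

Lemma~2.1 of~\cite{HKMN23} assumes in addition an error bound $\alpha_k\ge\alpha$ under $k$ corruptions, simultaneously for all $k>\tau n$. Listing a cover of $\ball(\Arob(S),\alpha_k)$, of size at most $(3\alpha_k/\alpha)^d$, recovers that lemma up to constants in the same way.
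\end{remark}

\subsection{Private to List-Robust}\label{sec:ptr}

The converse is the packing argument of~\cite{HT10}, read as a construction of lists.

\begin{theorem}[Private-to-list-robust]\label{thm:converse}
Let $\Apriv$ be $\eps$-DP. Let $\alpha>0$, $\gamma\in(0,1]$, and $\tau=\log(1/\gamma)/n\eps$. There is a $(\tau,2\eps)$-list estimator $\Lst$ for which every pair $(S,t)$ with
\begin{equation}\label{eq:reliable}
\Pr[\dist(\Apriv(S),t)>\alpha]\le\gamma/3
\end{equation}
is $2\alpha$-certified. In particular, if $\Apriv$ is $(\eps,\beta,\alpha)$-private for $P$, then $\Lst$ is $(\tau,2\eps,3\beta/\gamma,2\alpha)$-list-robust for $P$.
\end{theorem}
\begin{proof}
Let $F_k(S')$ be the set of all $t$ such that~\eqref{eq:reliable} holds for some $S$ with $\dham(S,S')\le k$. For $t\in F_k(S')$, group privacy applied to $\ball(t,\alpha)$ and to its complement gives
\[
\Pr[\Apriv(S')\in\ball(t,\alpha)]\ge\max\left\{\tfrac23e^{-\eps k},\ 1-\tfrac\gamma3e^{\eps k}\right\}.
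\]
Consider a subset of $F_k(S')$ with pairwise distances exceeding $2\alpha$. The balls of radius $\alpha$ around its points are disjoint. If $e^{\eps k}<3/(2\gamma)$, which includes all $k\le\tau n$, then each ball has probability greater than $1/2$, so the subset has at most one point. Otherwise $e^{\eps k}\ge3/2$, and the subset has at most $\frac32e^{\eps k}\le e^{2\eps k}$ points.

Let $\Lst_k(S')$ be a maximal subset of this kind. Every point of $F_k(S')$ is within $2\alpha$ of a point of $\Lst_k(S')$, which proves the first claim. For the second, Markov's inequality shows that $(S,\mu(P))$ violates~\eqref{eq:reliable} with probability at most $3\beta/\gamma$.
\end{proof}

\section{Implications of the Transformations}\label{sec:impl}

We first combine the two directions into an equivalence of minimax rates. We then turn to worst-case optimality, and finally to the inverse-sensitivity mechanism itself.

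\subsection{Equivalence between Private and List-Robust Estimation}

\begin{corollary}[Equivalence]\label{cor:eqv}
Let $\mathcal P$ be a family of distributions and $\mu$ a statistic with values in a metric space. Let $\eps>0$, $\beta\in(0,1/2)$, $\tau=\log(1/\beta)/n\eps$, and $\Gamma=\Gamma(\min\{d,n\eps\})$. Then
\[
\frac{\accp(64\Gamma\eps,\,2\beta)}{2\Gamma}\ \le\ \accl(\tau,2\eps,\beta)\ \le\ 2\,\accp(\eps,\,\beta^2/3).
\]
\end{corollary}
\begin{proof}
The first inequality is Corollary~\ref{cor:balanced} with $\eta=2\eps$; the total failure probability is at most $\beta+\beta^{32}\le2\beta$. The second is Theorem~\ref{thm:converse} with $\gamma=\beta$.
\end{proof}

Thus Algorithm~\ref{alg:main} is minimax optimal, up to these factors, when it is given any optimal list-robust estimator. Unlike the low-dimensional equivalence in~\cite{AUZ23}, the corollary needs no bound on the range, no lower bound on the non-private error, and no continuity in $\beta$.

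\subsection{Optimality for Arbitrary Functions}

Our guarantees hold dataset by dataset, so they also apply without a statistical model. For $f:\Z^n\to\T$, let $\err_f(\eps)$ be the infimum of the $\alpha$ for which some $\eps$-DP algorithm is within $\alpha$ of $f(S)$ with probability at least $2/3$ on every $S$. Let $\cov_f(\eta)$ be the infimum of the $\alpha$ such that, for every $S$ and every integer $k\ge0$, the set
\[
\{f(S'):\dham(S,S')\le k\}
\]
can be covered by at most $e^{\eta k}$ balls of radius $\alpha$.

\begin{corollary}[Packing bounds are nearly tight]\label{cor:packing}
For every $f:\Z^n\to\T$ and $\eps>0$, with $\Gamma=\Gamma(\min\{d,n\eps\})$,
\[
\frac{\err_f(64\Gamma\eps)}{2\Gamma}\ \le\ \cov_f(2\eps)\ \le\ 2\err_f(\eps).
\]
\end{corollary}
\begin{proof}
For $\alpha>\cov_f(2\eps)$, the centers of the covers form a $(0,2\eps)$-list estimator for which every pair $(S,f(S))$ is $\alpha$-certified. Corollary~\ref{cor:balanced} gives the first inequality. For $\alpha>\err_f(\eps)$, Theorem~\ref{thm:converse} with $\gamma=1$ gives lists for which every pair $(S,f(S))$ is $2\alpha$-certified. These lists are the centers of the covers required for the second inequality.
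\end{proof}

The second inequality is the usual packing lower bound, and the first says that no other argument can beat it by more than $O(\Gamma)$ in each parameter. Some growth with the dimension is necessary, as a weighted histogram shows.

\begin{proposition}\label{prop:log}
Let $\Z=\{0,1,\dots,d\}$, and define $f:\Z^n\to(\R^d,\norm{\cdot}_1)$ by $f(S)_i=|\{j:S_j=i\}|/i$. Then $\cov_f(\eta)\le13/\eta$ for all $\eta>0$, whereas $\err_f(\eps)\ge\log(d)/(160\eps)$ whenever $\eps\le1/4$ and $n\ge d/\eps$.
\end{proposition}

The proof is in Appendix~\ref{app:log}. Consequently, an inequality $\err_f(c\eta)\le c'\cov_f(\eta)$ that holds for all $n$, $\eta$, and $d$-dimensional $f$ must have $cc'=\Omega(\log d)$.

\subsection{Universality of the Inverse-Sensitivity Mechanism}

The results above hold for every list-robust estimator. If we only ask that \emph{some} robust estimator lead to an optimal private one, as in the optimality result of~\cite{AUZ23}, then the dependence on the dimension disappears entirely. We assume a countable range. In a separable space this costs an arbitrarily small additional error, by rounding the output.

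\begin{theorem}[Universality]\label{thm:universal}
Let $\Apriv$ be an $\eps$-DP algorithm with countable range $Y$. There is a random function $f:\Z^n\to Y$, drawn independently of the data, such that the following hold for every $P$ for which $\Apriv$ is $(\eps,\beta,\alpha)$-private.
\begin{enumerate}
\item For every $\gamma\in(0,1)$, the estimator $f$ is $\left(\log(1/\gamma)/(2n\eps),\ \beta/\gamma,\ \alpha\right)$-robust.
\item The inverse-sensitivity mechanism of $f$ with parameter $8\eps$ is $(8\eps,2\beta,\alpha)$-private.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\nu_S(y)=\Pr[\Apriv(S)=y]$. By group privacy all the $\nu_S$ have the same support, which we may take to be $Y$. Draw independent standard exponential variables $(\xi_y)_{y\in Y}$, and let $f(S)$ be the $y$ that minimizes $\xi_y/\nu_S(y)$. Almost surely the minimizer exists and is unique for all $S$.

Suppose that $f(S')=y$ for some $S'$ with $\dham(S,S')\le k$. Using group privacy twice,
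\[
\frac{\xi_y}{e^{2\eps k}\nu_S(y)}\le\inf_{y'\ne y}\frac{\xi_{y'}}{\nu_S(y')}.
\]
This event does not depend on $S'$. Its two sides are independent exponential variables, with rates $e^{2\eps k}\nu_S(y)$ and $1-\nu_S(y)$. So for every real $k\ge0$,
\begin{equation}\label{eq:clock}
\Pr[\len_f(S;y)\le k]\le\frac{e^{2\eps k}\nu_S(y)}{e^{2\eps k}\nu_S(y)+1-\nu_S(y)}\le e^{2\eps k}\nu_S(y).
\end{equation}
To obtain the first claim, take $k=\log(1/\gamma)/(2\eps)$, sum over the $y$ with $\dist(y,\mu(P))>\alpha$, and average over $S\sim P^n$. For the second, \eqref{eq:clock} gives
\[
\E\,e^{-4\eps\len_f(S;y)}=\int_0^\infty4\eps e^{-4\eps k}\Pr[\len_f(S;y)\le k]\,dk\le2\nu_S(y).
\]
The weights of the mechanism therefore have a finite sum almost surely, and it is $8\eps$-DP. That sum is at least $1$, because $f(S)$ has weight $1$. So each $y$ is output with probability at most $2\nu_S(y)$, and the failure probability is at most $2\beta$.
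\end{proof}

This theorem starts from a private algorithm, so it does not help to find one. The next section shows that Theorem~\ref{thm:main} does.

\section{Application to Mean Estimation in Arbitrary Norms}\label{sec:app}

Let $\norm{\cdot}$ be any norm on $\R^d$, let $B$ be its unit ball, and let $B_2$ be the Euclidean unit ball. Let $M$ be the median of $\norm{g}$ for $g\sim\normal(0,I)$. Let $N(a)$ be the least number of translates of $aB$ that cover $B_2$, and define
\[
\Lambda=\sup_{a>0}\ a\log N(a).
\]
This number is positive and finite. Since the norm is arbitrary, the next result also covers any known covariance, by a change of variables.

\begin{corollary}[Gaussian mean in any norm]\label{cor:gauss}
Let $\mathcal P=\{\normal(\mu,I):\norm{\mu}_2\le R\}$ with $R\ge1$. Let $\eps\in(0,1]$, $\Gamma=\Gamma(d)$, and $n\ge256\,\Gamma d\log(3R)/\eps$. There are absolute constants $c,C>0$ such that the minimax error for estimating $\mu$ in the norm $\norm{\cdot}$ satisfies
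\[
c\left(\frac{M}{\sqrt n}+\frac{\Lambda}{n\eps}\right)\ \le\ \accp(\eps,1/10)\ \le\ C\left(\Gamma\,\frac{M}{\sqrt n}+\Gamma^2\sqrt{\log n}\;\frac{\Lambda}{n\eps}\right).
\]
\end{corollary}

For comparison, scale the norm so that $\max_{v\in B_2}\norm{v}=1$. Every $\tau$-robust estimator then has error $\Omega(\tau)$, by the standard two-point argument. So the guarantee obtained from~\eqref{eq:auz} is never better than order $d/n\eps$, whichever estimator is used. The volume bound gives $\Lambda\le2d$, but $\Lambda$ can be much smaller. For the $\ell_\infty$ norm, the entropy estimates of Sch\"utt~\cite{Sch84} give $\Lambda=\Theta(\sqrt d)$.

We prove the upper bound here, and the lower bound in Appendix~\ref{app:gauss}. We use the Gaussian isoperimetric inequality~\cite{Bor75} in the following form: for all $s\ge0$,
\begin{equation}\label{eq:iso}
\Pr[g\notin MB+sB_2]\le e^{-s^2/2}.
\end{equation}

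\begin{proof}[Proof of the upper bound in Corollary~\ref{cor:gauss}]
We first note that $B_2\subseteq\frac32MB$. Indeed, for $v\in B_2$, choose $\phi$ of dual norm $1$ with $\langle\phi,v\rangle=\norm v$. Then $\norm\phi_2\ge\norm v$. Also $\norm g\ge|\langle\phi,g\rangle|$, and the median of the latter is at least $\frac23\norm\phi_2$.

Let $\kappa=\sqrt{2\log(50n)}$. Call a dataset $S$ \emph{typical for $\theta$} if
\[
\sum_{i=1}^n(S_i-\theta)\in6M\sqrt n\,B
\qquad\text{and}\qquad
\sum_{i\in J}(S_i-\theta)\in M\sqrt{n}\,B+\kappa|J|B_2\quad\text{for all }J\subseteq[n].
\]
For $S\sim\normal(\mu,I)^n$ and $\theta=\mu$, the sum over $J$ is distributed as $\sqrt{|J|}\,g$. By~\eqref{eq:iso} with $s=3$, the first condition fails with probability at most $e^{-9/2}$. By~\eqref{eq:iso} with $s=\kappa\sqrt{|J|}$ and a union bound, the second fails with probability at most $\sum_{j\ge1}n^j(50n)^{-j}=1/49$. So $S$ is typical for $\mu$ with probability at least $0.96$.

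The estimator first rounds each sample to a fixed countable grid, moving it by at most $M/\sqrt n$ in $\norm{\cdot}$. Write $[S]$ for the rounded dataset. For a dataset $X$ on the grid, let $F_k(X)$ be the set of $\theta\in RB_2$ that have a typical dataset $S$ with $\dham([S],X)\le k$. Set
\[
\eta=\frac{\eps}{32\Gamma},\qquad a=\frac{8\kappa\Lambda}{n\eta},\qquad\alpha=\frac{32M}{\sqrt n}+a.
\]
We claim that $F_k(X)$ can be covered by at most $e^{\eta k}$ balls of radius $\alpha$. By the definition of $\Lambda$, for every $t\ge0$ the set $tB_2$ is covered by at most $e^{\Lambda t/a}$ translates of $aB$.

Suppose first that $k\le n/4$. Let $\theta,\theta'\in F_k(X)$ have typical datasets $S,S'$, and let $J$ be the set of indices where $[S]$ and $[S']$ differ. Then $|J|\le2k\le n/2$, and
\[
(n-|J|)(\theta'-\theta)=\sum_{i\notin J}(S_i-\theta)-\sum_{i\notin J}(S'_i-\theta')+\sum_{i\notin J}(S'_i-S_i).
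\]
Each of the first two sums lies in $7M\sqrt nB+2\kappa kB_2$, and the third lies in $2M\sqrt nB$. Hence
\[
F_k(X)\subseteq\theta+\frac{32M}{\sqrt n}B+\frac{8\kappa k}{n}B_2 .
\]
Taking $t=8\kappa k/n$, for which $\Lambda t/a=\eta k$, proves the claim in this case.

If $k>n/4$, we cover all of $RB_2$. It is covered by at most $(3R)^d$ translates of $B_2$, and hence by at most $\exp(d\log(3R)+\Lambda/a)$ translates of $aB$. Both terms in the exponent are at most $\eta n/8$, by the assumption on $n$ and the choice of $a$. This proves the claim.

The centers of these covers form a $(0,\eta)$-list estimator, and $([S],\mu)$ is $\alpha$-certified whenever $S$ is typical for $\mu$. Corollary~\ref{cor:balanced} with $D=d$ gives an $\eps$-DP algorithm with error $2\Gamma\alpha$ and failure probability at most $0.04+e^{-8}\le1/10$. Rounding the samples one at a time preserves privacy.
\end{proof}

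\section{Conclusions and Future Work}\label{sec:future}

Up to subpolynomial factors, a statistic can be estimated under $\eps$-DP exactly when, for every $k$, it can be estimated under $k$ corruptions by a list of $e^{O(\eps k)}$ candidates. This extends the equivalence between privacy and robustness from constant dimension to all tasks with a metric loss.

The main question left open is the size of the loss. The factor $4^m$ comes from renormalizing in each round of Lemma~\ref{lem:refine}. If the privacy parameter grew only additively from round to round, the loss would be polylogarithmic. It would also be interesting to find an analogous characterization for approximate DP, and to identify classes of list-robust estimators for which the transformation can be made efficient.

\appendix
\section{Additional Proofs for Lower Bounds}\label{app}

\subsection{Proof of Proposition~\ref{prop:log}}\label{app:log}

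We start with the covering bound. If $\dham(S,S')\le k$, then $u=f(S')-f(S)$ satisfies $\sum_i i|u_i|\le2k$. Put $s=\eta k$ and $J=\lfloor s/4\rfloor$. The coordinates $i>J$ contribute at most $2k/(J+1)\le8/\eta$ to $\norm u_1$. If $J=0$, a single ball therefore suffices.

Otherwise, set those coordinates to zero, and round each $u_i$ with $i\le J$ towards zero to a multiple $z_i\cdot5/(\eta J)$ with $z_i\in\mathbb Z$. The total change is at most $13/\eta$, and
\[
\sum_ii|z_i|\le\frac{2k\eta J}{5}\le\frac{s^2}{10}.
\]
It remains to count such vectors $z$. We have $\sum_{j\in\mathbb Z}e^{-x|j|}=\coth(x/2)$, and $\log\coth(x/2)$ is decreasing on $(0,\infty)$ with integral $\pi^2/4$. So for any $\theta>0$ the number of vectors is at most
\[
e^{\theta s^2/10}\prod_{i\ge1}\coth(\theta i/2)\le\exp\left(\frac{\theta s^2}{10}+\frac{\pi^2}{4\theta}\right).
\]
For $\theta=5/s$ this is at most $e^s=e^{\eta k}$. Thus $\cov_f(\eta)\le13/\eta$.

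For the lower bound, let $K=\lfloor1/(4\eps)\rfloor\ge1/(8\eps)$, and draw $b\in\{0,1\}^d$ uniformly. Form a dataset with $d$ blocks of $K$ entries, where the entries of block $i$ equal $ib_i$, and pad it with zeros. Then $f(S)_i=Kb_i/i$. Given the output $y$ of an $\eps$-DP algorithm, guess $\hat b_i=1$ if $y_i>K/(2i)$, and $\hat b_i=0$ otherwise. A wrong guess means an error of at least $K/(2i)$ in coordinate $i$.

Flipping $b_i$ changes $K$ entries, so group privacy gives $\Pr[\hat b_i=b_i]\le e^{1/4}\Pr[\hat b_i\ne b_i]$. Hence $\Pr[\hat b_i\ne b_i]\ge0.43$. The variable
\[
X=\Big(\sum_{i:\,\hat b_i\ne b_i}1/i\Big)\Big/\Big(\sum_{i\le d}1/i\Big)
\]
lies in $[0,1]$ and has mean at least $0.43$, so $\Pr[X>0.1]\ge0.33/0.9>1/3$. For some fixed $b$, the error therefore exceeds $K\log(d)/20\ge\log(d)/(160\eps)$ with probability greater than $1/3$. \qed

\subsection{Proof of the Lower Bound in Corollary~\ref{cor:gauss}}\label{app:gauss}

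Let $\A$ be $(\eps,1/10,\alpha)$-private for all $P\in\mathcal P$. We bound $\alpha$ by each of the two terms in turn, using standard Bayesian and packing arguments. Note that $n\ge n\eps\ge d$.

First draw $\mu\sim\normal(0,I/(9n))$. By Markov's inequality, $\norm\mu_2\le1$ with probability at least $8/9$. So $\A$ has error at most $\alpha$ with probability at least $0.8$. Given the data, $\mu$ is Gaussian with covariance $I/(10n)$. Anderson's inequality~\cite{And55} states that, among the translates of a symmetric convex set, the one centered at the mean has the largest Gaussian measure. Hence $\Pr[\norm g\le\alpha\sqrt{10n}]\ge0.8$, and so $\alpha\ge M/\sqrt{10n}$.

For the second term, choose $a$ with $a\log N(a)\ge\Lambda/2$, and write $N=N(a)\ge2$. The volume bound gives $N\le17^dN(8a)$, and $\log N(8a)\le\Lambda/(8a)\le\frac14\log N$. Therefore $\log N\le4d$, and
\[
t=\frac{\log N}{10n\eps}\le1.
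\]
A maximal subset of $B_2$ with pairwise $\norm{\cdot}$-distances exceeding $a$ gives a cover, so it contains $N$ distinct points $v_1,\dots,v_N$. The total variation distance between $\normal(tv_j,I)$ and $\normal(0,I)$ is at most $t/2$. By Markov's inequality, samples of size $n$ from the two distributions can be coupled to have Hamming distance at most $5nt$ with probability at least $9/10$. Group privacy then gives
\[
\Pr_{S\sim\normal(0,I)^n}\left[\A(S)\in\ball(tv_j,\alpha)\right]\ge e^{-5\eps nt}\left(\tfrac9{10}-\tfrac1{10}\right)=\frac{0.8}{\sqrt N}.
\]
If $\alpha\le ta/2$, these $N$ balls are disjoint, and their total probability is at least $0.8\sqrt N>1$. This is impossible, so $\alpha>ta/2\ge\Lambda/(40n\eps)$. \qed

\end{document}
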